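# ON THE CONTACT OF MEMBRANES WITH DIFFERENT ENERGIES: HÖLDER GRADIENTS, UNBOUNDED REACTIONS AND ADMISSIBLE PENALTY APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

An exterior penalty method usually produces approximations which violate the constraints. Ilioi [9] removed this defect by shifting the constraint by $\lambda$ and penalizing it with the coefficient $c/\lambda$. For the obstacle problem he proved that one weight $c$, independent of $\lambda$, makes every approximation admissible. This is possible only because the reaction of the obstacle is a bounded function. The scope of the method therefore depends on a question of regularity: for which convex problems with pointwise constraints is the reaction bounded?

The classical problem with several such constraints is that of $N$ membranes which cannot cross. When all of them obey the same equation, the answer is known. Chipot and Vergara-Caffarelli [5] proved $W^{2,p}$ regularity for every finite $p$, and Azevedo, Rodrigues and Santos [2] bounded the reactions by the loads. For regular loads, the optimal class $C^{1,1}$ was obtained by Silvestre [11] for two membranes and by Savin and Yu [10] for $N$ membranes and the Laplacian.

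Much less is known when the membranes differ. Caffarelli, De Silva and Savin [3] proved Hölder continuity for two membranes, and $C^{1,\gamma}$ regularity when the two operators have different orders. They pointed out the difficulty of the optimal regularity for different operators of the second order. The $C^{1,1}$ result of [4] concerns a nonvariational problem, under a compatibility condition on the operators.

We prove that for arbitrary uniformly convex integrands with bounded second derivatives, and bounded loads, the solution is locally of class $C^{1,\gamma}$, for every $N$ and in every dimension. Our main result is that the theory of [2], [5], [10] nevertheless does not extend: **four unloaded membranes in the plane, with constant coefficients, can have an unbounded reaction.** The solution constructed is homogeneous of a degree slightly below 2, so it is not in $C^{1,1}$, nor in $W^{2,p}$ for large $p$. Under a Slater condition, it follows that a weight growing as a power of $1/\lambda$ always gives admissible approximations, and that such growth can be necessary. We make no claim about $C^{1,1}$ regularity for $N=2$ or $N=3$.

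**1.** Let $n\geqslant2$ and let $\Phi_1,\dots,\Phi_N\in C^2(R^n)$ satisfy

$$\kappa^{-1}I\leqslant D^2\Phi_j\leqslant\kappa I. \tag{1}$$

Let $\Omega\subset R^n$ be a bounded domain of class $C^2$, let $f\in L^\infty(\Omega)^N$, and let $g\in W^{2,\infty}(\Omega)^N$ satisfy the Slater condition

$$g_j-g_{j+1}\geqslant2\lambda_0>0\quad\text{in }\Omega,\qquad j<N. \tag{2}$$

On $X=g+H^1_0(\Omega)^N$ we put

$$F(v)=\sum_{j}\int_\Omega\big(\Phi_j(\nabla v_j)-f_jv_j\big)dx,\qquad C=\{v\in X;\ v_1\geqslant\dots\geqslant v_N\},$$

$$F_\lambda(v)=F(v)+\frac c{2\lambda}\sum_{j<N}\int_\Omega(v_{j+1}-v_j+\lambda)_+^2\,dx .$$

We consider the uniquely solvable problems

(P) *minimize $F$ on $C$*;

(P$_\lambda$) *minimize $F_\lambda$ on $X$*.

Their solutions are denoted by $u$ and $u_\lambda$. The functions $w_j=u_{\lambda,j}+j\lambda$ satisfy, with $\varepsilon=\lambda/c$, the system

$$-\operatorname{div}D\Phi_j(\nabla w_j)=f_j+\mu_j-\mu_{j-1},\qquad \mu_j=\varepsilon^{-1}(w_{j+1}-w_j)_+\ \ (0<j<N), \tag{3}$$

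where $\mu_0=\mu_N=0$.

By a *local solution* in a ball we mean an ordered $N$-tuple of $H^1$ functions which minimizes the integral $F$ over that ball among the ordered $N$-tuples with the same trace. We write $B_r$ for the ball of radius $r$ about the origin. The letter $K$ denotes constants which may change from line to line.

**Theorem 1.** *Under the hypothesis (1) there exist $\gamma\in\,]0,1[$ and $K$, depending only on $n,N,\kappa$, with the following property. If $w\in H^1(B_1)^N$ is a local solution, or a weak solution of (3) with any $\varepsilon>0$, then*

$$\|\nabla w\|_{C^{\gamma}(B_{1/2})}\leqslant K\big(\|\nabla w\|_{L^2(B_1)}+\|f\|_\infty\big). \tag{4}$$

We shall shrink the convex hull of the values of the gradients, a device known from the scalar theory (see for instance [6]). Here one hull is used for all the membranes. Three preliminary facts are needed.

*Invariance.* The class of systems (1), (3) is preserved when one affine function is subtracted from all the $w_j$; the $\Phi_j$ are then translated. It is also preserved by the substitution $w(rx)/(rM)$, which replaces $\Phi_j,f,\varepsilon$ by $\Phi_j(M\,\cdot)/M^2$, $rf(r\,\cdot)/M$, $\varepsilon/r^2$.

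*Mean value of the reaction.* Add the first $j$ equations (3) and test with a cut-off function. Since constant vectors have zero divergence, we obtain

$$\frac1{|B_{r/2}|}\int_{B_{r/2}}\mu_j\,dx\leqslant K\Big(r^{-1}\max_l\operatorname*{osc}_{B_r}\nabla w_l+\|f\|_\infty\Big). \tag{5}$$

*Energy inequality.* A solution of (3) is in $H^2_{loc}$, because the right-hand sides are in $L^2$. For a unit vector $e$, the derivatives $U_j=\partial_ew_j$ satisfy

$$-\operatorname{div}\big(D^2\Phi_j(\nabla w_j)\nabla U_j\big)=\partial_ef_j+k_j(U_{j+1}-U_j)-k_{j-1}(U_j-U_{j-1}),$$

where $k_j=\varepsilon^{-1}\mathbf 1_{\{w_{j+1}>w_j\}}$ and $k_0=k_N=0$. Test with $\xi^2(U_j-t)_+$, where $\xi$ is a cut-off function and the level $t$ is the same for all $j$, and add. The coupling terms contribute to the right-hand side

$$-\sum_j\int\xi^2k_j(U_{j+1}-U_j)\big((U_{j+1}-t)_+-(U_j-t)_+\big)dx\leqslant0 .$$

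Hence, with $V=\max_jU_j$ and $K$ independent of $\varepsilon$,

$$\sum_j\int\xi^2|\nabla(U_j-t)_+|^2dx\leqslant K\int_{\{V>t\}}\big(|\nabla\xi|^2(V-t)^2+\|f\|_\infty^2\xi^2\big)dx. \tag{6}$$

The left-hand side dominates $\int\xi^2|\nabla(V-t)_+|^2dx$. Thus $V$ belongs to a one-sided De Giorgi class, and it has the following two properties [8, Ch. 7]:

(i) $\sup_{B_{3/4}}V\leqslant K(\|V_+\|_{L^2(B_1)}+\|f\|_\infty)$.

(ii) For each $s>0$ there is $s'>0$, depending only on $s,n,N,\kappa$, such that the conditions $V\leqslant M$ in $B_1$, $|\{V\leqslant M-s\}\cap B_{1/2}|\geqslant s$ and $\|f\|_\infty\leqslant s'$ imply $V\leqslant M-s'$ in $B_{1/4}$.

By (i), $w$ is locally Lipschitz. Let $Q_r$ be the closed convex hull of the essential values of all the $\nabla w_j$ in $B_r$. Its support function is $h_r(e)=\max_j\sup_{B_r}\partial_ew_j$. Let $\omega(r)$ be the mean value of $h_r$ on the unit sphere. It is unchanged by translations of $Q_r$, and

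$$\omega(r)\leqslant\operatorname{diam}Q_r\leqslant d\,\omega(r),\qquad d=d(n)\geqslant1 .$$

**Lemma.** *There is $\sigma\in\,]0,1/2[$, depending only on $n,N,\kappa$, such that if $w$ solves (3) in $B_1$ and*

$$\omega(1)\leqslant1,\qquad\varepsilon\leqslant\sigma,\qquad\|f\|_\infty\leqslant\sigma,\qquad w_j(0)-w_{j+1}(0)\leqslant\sigma\quad(j<N),$$

*then $\omega(1/4)\leqslant1-\sigma$.*

**Proof.** Suppose that the assertion fails for solutions $w^k$, integrands $\Phi^k_j$ and numbers $\sigma_k\to0$. We may assume that $0\in Q_1^k$, $w^k_1(0)=0$ and $D\Phi^k_j(0)=0$. Then $|\nabla w_j^k|\leqslant d$.

By (5), the functions $(w^k_{j+1}-w^k_j)_+$ tend to zero in $L^1(B_{1/2})$, hence uniformly in this ball. Together with the hypothesis at the origin, this gives $w^k_j(0)\to0$ for all $j$. By (6) with $t=-d-1$, the sequence is bounded in $H^2(B_{1/2})$.

Along a subsequence, $w^k\to w$ uniformly and in $H^1(B_{1/2})$. Also $D\Phi_j^k\to a_j$ locally uniformly, where the fields $a_j$ are Lipschitz and strongly monotone. In $B_{1/2}$ we have

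$$w_1\geqslant\dots\geqslant w_N,\qquad w(0)=0,\qquad\operatorname{div}a_1(\nabla w_1)\leqslant0\leqslant\operatorname{div}a_N(\nabla w_N). \tag{7}$$

The functions $h^k_{1/4}\leqslant h^k_1$ are uniformly Lipschitz, and both have mean values in $[1-\sigma_k,1]$. So we may assume that they converge uniformly to one function $h$, of mean value 1. The property (ii) then gives, for each $e$,

$$\max_j\partial_ew_j=h(e)\quad\text{a.e. in }B_{1/2}. \tag{8}$$

Pass to the limit in (6) with $t=h(e)-s$. We find that the functions $s^{-1}(\partial_ew_j-h(e)+s)_+$, whose values lie in $[0,1]$, are bounded in $H^1(B_{1/2})$ uniformly in $s>0$. As $s\to0$ they tend to the characteristic function of $\{\partial_ew_j=h(e)\}$. This function belongs to $H^1(B_{1/2})$, so it is constant. By (8), for each $e$ there is therefore an index $j$ with $\partial_ew_j\equiv h(e)$.

Finitely many proper subspaces cannot cover the sphere. Hence one of the $w_j$ has constant derivatives in $n$ independent directions, and is a linear function $\ell$.

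By (7), $w_1-\ell$ is a nonnegative supersolution of a linear uniformly elliptic equation in divergence form, with bounded measurable coefficients, and it vanishes at the origin. The strong maximum principle [7, Theorem 8.19] gives $w_1=\ell$. In the same way $w_N=\ell$, so all the $w_j$ equal $\ell$. Then $h(e)=\partial_e\ell$ has mean value zero, a contradiction. ∎

**Proof of Theorem 1.** We show by induction on $N$ that every solution of (3) in $B_R$ satisfies

$$\max_j\operatorname*{osc}_{B_r}\nabla w_j\leqslant K(r/R)^\gamma\big(\omega(R)+R\|f\|_\infty\big),\qquad0<r\leqslant R. \tag{9}$$

For $N=1$ this is De Giorgi's theorem [8, Ch. 7], since (6) holds for $e$ and for $-e$.

Let $N>1$. By scaling we may suppose $R=1$, $\omega(1)\leqslant1$ and $\|f\|_\infty\leqslant\sigma$. Put $r_k=4^{-k}$ and $M_k=(1-\sigma)^k\geqslant r_k$. Choose $\gamma$ not greater than the exponents already obtained, and such that $M_k\leqslant r_k^\gamma$. The Lemma, applied successively to $w(r_kx)/(r_kM_k)$, gives $\omega(r_k)\leqslant M_k$ up to and including the first $k$ for which one of the following cases occurs.

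*(a) $w_j(0)-w_{j+1}(0)>\sigma r_kM_k$ for some $j$.* Since $|\nabla(w_j-w_{j+1})|\leqslant dM_k$ in $B_{r_k}$, the reaction $\mu_j$ vanishes in the ball of radius $\sigma r_k/d$. There the system splits into two smaller ones, and the induction hypothesis applies to both.

*(b) $\varepsilon>\sigma r_k^2$.* In $B_{r_k/2}$ the mean value of each $\mu_j$ is at most $KM_k/r_k$, by (5). Its oscillation is at most $dM_kr_k/\varepsilon\leqslant KM_k/r_k$. Thus each $w_j$ solves there a scalar equation whose right-hand side is bounded by $KM_k/r_k$, and we apply (9) with $N=1$.

In both cases the oscillation of each $\nabla w_j$ on $B_r$, $r\leqslant r_k$, is at most $KM_k(r/r_k)^\gamma\leqslant Kr^\gamma$. For $r\geqslant r_k$ the same bound follows from the estimates for $\omega$. This proves (9). Used at every centre, together with (i), it gives (4) for the system (3).

Finally, let $w$ be a local solution. Let $w^\varepsilon$ minimize $F(v)+(2\varepsilon)^{-1}\sum\int(v_{j+1}-v_j)_+^2dx$ over $B_1$, with the trace of $w$. The minimum does not exceed $F(w)$. So the family is bounded in $H^1$, and every weak limit as $\varepsilon\to0$ is ordered and minimizes $F$; it is therefore $w$. The values of $F$ converge, so by (1) the convergence is strong, and (4) passes to the limit. ∎

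**2.** We now return to the problems (P$_\lambda$). In this section the constants may depend on $\Omega,\Phi_j,f,g,\lambda_0$, but not on $\lambda$ or $c$.

**Theorem 2.** *Assume (1) and (2), and let $\gamma$ be the exponent of Theorem 1. There is $K_0$ such that $u_\lambda\in C$ whenever*

$$0<\lambda\leqslant\lambda_0,\qquad c\geqslant K_0\,\lambda^{-(1-\gamma)/(1+\gamma)}. \tag{10}$$

**Proof.** By (2), $F_\lambda(u_\lambda)\leqslant F_\lambda(g)=F(g)$. So the $u_\lambda$ are bounded in $H^1(\Omega)$.

We first exclude contact near the boundary. Take an exterior tangent ball with centre $x_*$ and fixed radius $r_*$, and put $b(x)=K(r_*^{-q}-|x-x_*|^{-q})$. For large $q$ and $K$, (1) gives

$$-\operatorname{div}D\Phi_j(\nabla(g_j+b))\geqslant f_j\quad\text{for all }j.$$

Put $z_j=u_{\lambda,j}-g_j-b$. Testing with $(z_j)_+\in H^1_0(\Omega)$ we get

$$\kappa^{-1}\sum_j\int|\nabla(z_j)_+|^2dx\leqslant\sum_{j<N}\int\mu_j\big((z_j)_+-(z_{j+1})_+\big)dx\leqslant0,$$

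because $\mu_j>0$ implies $z_j<z_{j+1}$. Hence $u_{\lambda,j}\leqslant g_j+b$, and likewise $u_{\lambda,j}\geqslant g_j-b$. It follows that $|u_\lambda-g|\leqslant K\operatorname{dist}(\cdot,\partial\Omega)$. By (2), $w_{j+1}-w_j<0$ in a fixed neighbourhood of $\partial\Omega$.

Suppose that $w_{j+1}-w_j$ has a positive maximum $M$. It is attained outside this neighbourhood, at a point where its gradient vanishes. On a small ball of radius $r$ about that point, Theorem 1 gives $w_{j+1}-w_j\geqslant M-Kr^{1+\gamma}$. By (5) and Theorem 1, the mean value of $\mu_j$ on this ball is at most $Kr^{\gamma-1}$. Therefore

$$M\leqslant Kr^{1+\gamma}+K\varepsilon r^{\gamma-1}.$$

Under (10) we have $\varepsilon\leqslant\lambda^{2/(1+\gamma)}/K_0$. For large $K_0$ we may take $r=\sqrt\varepsilon$, and we obtain $M\leqslant K\varepsilon^{(1+\gamma)/2}\leqslant\lambda$. This means that $u_{\lambda,j+1}\leqslant u_{\lambda,j}$. ∎

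The growth of the weight does not affect the rate $O(\lambda)$ found in [9].

**Consequence.** *Assume (1) and (2). If $\lambda\leqslant\lambda_0$ and $u_\lambda\in C$, then, whatever the value of $c$,*

$$\frac1{2\kappa}\|\nabla(u_\lambda-u)\|_{L^2}^2\leqslant F(u_\lambda)-F(u)\leqslant\frac{\lambda}{2\lambda_0}\big(F(g)-F(u)\big). \tag{11}$$

**Proof.** The first inequality follows from (1) and the minimality of $u$ on $C$. The penalty vanishes at $v=u+\frac\lambda{2\lambda_0}(g-u)$, so $F(u_\lambda)\leqslant F(v)$. The convexity of $F$ gives the second inequality. ∎

**3.** We come to the singular example. Here $\Phi_j(p)=\frac12A_jp\cdot p$, with constant symmetric positive definite matrices $A_j$, and $L_j=\operatorname{tr}(A_jD^2)$. Suppose that functions $u_j\in H^2_{loc}$ satisfy

$$-L_ju_j=\mu_j-\mu_{j-1}\ \ (1\leqslant j\leqslant N),\qquad\mu_0=\mu_N=0, \tag{12}$$

$$u_j\geqslant u_{j+1},\qquad\mu_j\geqslant0,\qquad\mu_j(u_j-u_{j+1})=0\ \ (j<N). \tag{13}$$

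By convexity they form a local solution, with zero loads, in every ball.

**Theorem 3.** *There is $\eta_0\in\,]0,1[$ such that for every $\eta\in\,]0,\eta_0[$ there exist positive definite $2\times2$ matrices $A_1,\dots,A_4$ and functions $u_1,\dots,u_4\in C^1(R^2)\cap H^2_{loc}(R^2)$ with the following properties. They satisfy (12), (13), they are positively homogeneous of degree $2-\eta$, and their second derivatives are bounded on the unit circle. Moreover, on a sector with vertex at the origin,*

$$\mu_1\geqslant k\,r^{-\eta},\qquad k>0,$$

*where $r$ is the distance to the origin. In particular the reaction is unbounded, and near the origin $u_1\notin C^{1,\gamma}$ for $\gamma>1-\eta$ and $u_1\notin W^{2,p}$ for $p\geqslant2/\eta$.*

The idea is to place two weak membranes between two stiff ones. In the limit $\eta=0$ the stiff membranes are quadratic polynomials. Each weak one is then a double-cone solution of the double obstacle problem, of the kind classified by Aleksanyan [1]. Their small forces resonate with the quadratic modes of the stiff membranes, and we arrange that this resonance amplifies the whole configuration as the scale decreases.

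**Proof.** We use coordinates $(x,y)$ and polar coordinates $(r,\theta)$. Let $\mathcal R(x,y)=(-x,y)$, which acts on angles by $\theta\mapsto\pi-\theta$. Sectors are identified with intervals of angles.

For a positive definite $A$, the function $r^{2-\eta}q(\theta)$ is annihilated by $\operatorname{tr}(AD^2)$ in a sector exactly when its profile $q$ solves a linear differential equation of the second order. The leading coefficient is positive, and all the coefficients are smooth in $(\theta,\eta,A)$. We shall solve such equations across finitely many sectors, with $C^1$ matching. The values of $q,q'$ at the edges then depend smoothly on $\eta$, on the matrices and on the edges.

*Step 1. The form of the solution.* We fix

$$L_1=8\partial_x^2-4\partial_x\partial_y+\partial_y^2,\qquad P=x^2+\tfrac92xy+y^2=r^2\big(1+\tfrac94\sin2\theta\big).$$

Then $L_1P=0$ and $\Delta P=4$.

There are six real unknowns: a number $m$, a symmetric matrix $B$ of trace 2, and three angles $\beta_-<0<\beta<\beta_+$. They will be close to

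$$m_0=\frac{455\pi}{32},\qquad B=I,\qquad\beta=\beta_0,\qquad\beta_-=-\frac\pi2,\qquad\beta_+=\frac\pi2-\beta_0, \tag{14}$$

where $\beta_0\in\,]0,\pi/4[$ is defined by $\sin2\beta_0=128/297$. We put

$$A_2=\eta m\,\mathcal RB\mathcal R,\qquad A_3=\eta m\,B,\qquad A_4=\mathcal RA_1\mathcal R,$$

$$S_2=[\beta_-,\beta_+],\qquad S_3=[0,\beta].$$

Note that $S_3$ lies in the interior of $S_2$.

Let $u_1=r^{2-\eta}q_1(\theta)$, $-\pi\leqslant\theta\leqslant\pi$, be the $C^1$ solution of

$$(L_1+\mathbf 1_{S_2}L_2+\mathbf 1_{S_3}L_3)u_1=0 \tag{15}$$

whose profile has at $\theta=-\pi$ the same Cauchy data as that of $P$. It is defined for small $\eta$ of either sign. For $\eta=0$ it equals $P$, whatever the unknowns. We require that it close up:

$$q_1(\pi)-q_1(-\pi)=0,\qquad q_1'(\pi)-q_1'(-\pi)=0. \tag{16}$$

Next, let $r^{2-\eta}\psi_\pm(\theta)$ be annihilated by $\operatorname{tr}(BD^2)$. The Cauchy data of $\psi_+$ at $\beta$ are those of $q_1$ at $\beta$. The Cauchy data of $\psi_-$ at $2\pi$ are those of $q_1$ at $0$. We require

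$$\psi_\pm(\pi-\beta_\pm)+q_1(\beta_\pm)=0,\qquad\psi_\pm'(\pi-\beta_\pm)-q_1'(\beta_\pm)=0. \tag{17}$$

Suppose that the six equations (16), (17) hold. We then set $u_4=-u_1\circ\mathcal R$ and

$$u_3=\begin{cases}u_1&\text{on }[0,\beta]=S_3,\\ r^{2-\eta}\psi_+&\text{on }[\beta,\pi-\beta_+],\\ u_4&\text{on }[\pi-\beta_+,\pi-\beta_-]=\mathcal RS_2,\\ r^{2-\eta}\psi_-&\text{on }[\pi-\beta_-,2\pi],\end{cases}\qquad u_2=-u_3\circ\mathcal R. \tag{18}$$

The four profiles $q_j$ are then periodic, of class $C^1$ and piecewise smooth. For $\eta<1$ this gives $u_j\in C^1\cap H^2_{loc}$.

*Step 2. Solution of (17).* For $\eta=0$ and $B=I$ we have

$$\psi_+=\tfrac94\sin2\theta+\cos2(\theta-\beta),\qquad\psi_-=\tfrac94\sin2\theta+\cos2\theta. \tag{19}$$

For $\eta=0$, the equations (17) say that

$$d_\pm=\psi_\pm+1-\tfrac94\sin2\theta$$

has a double zero at $\pi-\beta_\pm$. By (19) they hold, for every $m$ and $\beta$, with

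$$B=I,\qquad\beta_+=\pi/2-\beta,\qquad\beta_-=-\pi/2. \tag{20}$$

We check that their derivative with respect to $(B,\beta_+,\beta_-)$ is invertible there. At the double zeros $d_\pm'=0$ and $d''_\pm=4$. So a variation of $\beta_\pm$ affects, to the first order, only the second equation with the same sign, and it does so with a nonzero coefficient. It remains to examine the two first equations under a traceless variation $\dot B$.

Let $H_\pm$ be the constant Hessian of $r^2\psi_\pm$. The variation of $\psi_\pm$ solves

$$\dot\psi_\pm''+4\dot\psi_\pm=-\operatorname{tr}(\dot BH_\pm)$$

with zero Cauchy data. At angular distance $\pi/2$ it equals $-\frac12\operatorname{tr}(\dot BH_\pm)$. The matrices $H_\pm$ are traceless. They are linearly independent, since the coefficients of $\sin2\theta,\cos2\theta$ in (19) have the determinant

$$\tfrac94+\sin2\beta-\tfrac94\cos2\beta>0 .$$

So the derivative is invertible. By the implicit function theorem, (17) determines $B,\beta_+,\beta_-$ as smooth functions of $(\eta,m,\beta)$ near $(0,m_0,\beta_0)$. For $\eta=0$ they are given by (20).

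*Step 3. Solution of (16).* The pair of left-hand sides in (16) vanishes for $\eta=0$ and all values of the six unknowns. It is therefore of the form $\eta E$, with $E$ smooth. We compute $E$ at $\eta=0$, for the values (20).

Differentiating (15) with respect to $\eta$, we get

$$L_1\dot u=-4m(\mathbf 1_{S_2}+\mathbf 1_{S_3}),\qquad\dot u=-P\log r+r^2\dot q_1(\theta).$$

Introduce the complex variable $\zeta=x+\tau y=\rho e^{i\varphi}$, where $\tau=2+2i$. This change preserves the orientation and fixes the negative $x$-axis. A direct computation gives

$$L_1=4\Delta_\zeta,\qquad P=\operatorname{Re}(a\zeta^2),\qquad a=1-i/8,$$

where $\Delta_\zeta$ is the Laplacian in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$.

Write $\dot u=-P\log\rho+\rho^2\chi(\varphi)$. Since $\Delta_\zeta(P\log\rho)=4P/\rho^2$, we have

$$\chi''+4\chi=4\operatorname{Re}(ae^{2i\varphi})-m(\mathbf 1_{S_2}+\mathbf 1_{S_3}).$$

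The function $P\log(\rho/r)$ is smooth across the negative $x$-axis. Hence, up to a fixed invertible real linear map, $E$ is the complex number

$$\big[\chi'+2i\chi\big]_{-\pi}^{\pi}=\int_{-\pi}^{\pi}e^{-2i\varphi}(\chi''+4\chi)\,d\varphi=4\pi a-2m\,\mathcal M(\beta), \tag{21}$$

where $2\mathcal M$ is the sum of the integrals of $e^{-2i\varphi}d\varphi$ over $S_2$ and $S_3$.

A primitive of $e^{-2i\varphi}$ is $\frac i2\bar\zeta/\zeta=\frac i2+2y/\zeta$. We evaluate $y/\zeta$ at the edges of $[0,\beta]$ and of $[-\pi/2,\pi/2-\beta]$. With $T=\tan\beta+\cot\beta=2/\sin2\beta$, this gives

$$\mathcal M(\beta)=\frac1{\tau+\cot\beta}+\frac1{\tau+\tan\beta}-\frac1\tau=\frac{1-\tau^{-2}}{T+\tau+\tau^{-1}}=\frac{1+i/8}{T+(9+7i)/4}. \tag{22}$$

For $\beta=\beta_0$ we have $T=297/64$, and the last denominator equals $7(1+i/8)^2$. Thus

$$\mathcal M(\beta_0)=\frac1{7(1+i/8)}=\frac{64}{455}\,a .$$

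This is a *positive* multiple of $a$, and (21) vanishes for $m=m_0>0$.

By (22), $\mathcal M'/\mathcal M=-T'(\beta)/(T+(9+7i)/4)$, which is not real at $\beta_0$. So the derivatives of (21) with respect to $m$ and $\beta$ are linearly independent over the reals. We substitute the functions of Step 2 into $E$ and apply the implicit function theorem again. For all small $\eta$ we obtain a solution of (16), (17) which differs from (14) by $O(\eta)$. For small $\eta>0$ the four matrices $A_j$ are positive definite.

*Step 4. The membranes are ordered.* By (18),

$$u_1=u_2\ \text{ on }S_2,\qquad u_2=u_3\ \text{ on }S_3\cup\mathcal RS_3,\qquad u_3=u_4\ \text{ on }\mathcal RS_2. \tag{23}$$

For $\eta=0$, after subtracting the common term $\frac94\sin2\theta$, the profiles $q_1,\dots,q_4$ are

$$1,\qquad\cos2\delta_2(\theta),\qquad\cos2\delta_3(\theta),\qquad-1 .$$

Here $\delta_j(\theta)$ is the smaller of $\pi/2$ and the angular distance from $\theta$ to $S_j$. Since $S_3$ lies in the interior of $S_2$, each difference $q_j-q_{j+1}$ is positive outside the corresponding arcs (23). At each end of these arcs its second derivative from the outside equals 4.

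As $\eta\to0$ the profiles converge uniformly. Each of their smooth pieces, continued as a solution of its differential equation, converges in $C^2$. Near an end of one of the arcs (23), the two profiles concerned have no other junction.

So for small $\eta$ the difference $q_j-q_{j+1}$ has second derivative at least 2 on an outer interval of fixed length at each end. It vanishes together with its first derivative at that end, and is therefore positive on the interval. On the rest of the complement of the arcs it is positive by uniform convergence. Hence $u_1\geqslant u_2\geqslant u_3\geqslant u_4$.

*Step 5. The reactions.* Define

$$\begin{aligned}\mu_1&=\mathbf 1_{S_2}L_2u_1+\mathbf 1_{S_3}L_3u_1,\\ \mu_2&=\mathbf 1_{S_3}L_3u_1-\mathbf 1_{\mathcal RS_3}L_2u_4,\\ \mu_3&=-\mathbf 1_{\mathcal RS_2}L_3u_4-\mathbf 1_{\mathcal RS_3}L_2u_4 .\end{aligned}$$

The equation (15) and its reflection give $-L_1u_1=\mu_1$ and $L_4u_4=\mu_3$. From (18),

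$$L_2u_2=\mathbf 1_{S_2}L_2u_1+\mathbf 1_{\mathcal RS_3}L_2u_4=\mu_1-\mu_2,$$

$$L_3u_3=\mathbf 1_{S_3}L_3u_1+\mathbf 1_{\mathcal RS_2}L_3u_4=\mu_2-\mu_3 .$$

So (12) holds. By (23), each $\mu_j$ is supported where $u_j=u_{j+1}$.

Finally $D^2u_1=r^{-\eta}(D^2P+O(\eta))$ almost everywhere, uniformly in $\theta$. Therefore, for $j=2,3$,

$$L_ju_1=\eta m\,r^{-\eta}(4+O(\eta)),\qquad L_ju_4=-\eta m\,r^{-\eta}(4+O(\eta)).$$

For small $\eta>0$ all the $\mu_j$ are nonnegative, and $\mu_1\geqslant\eta m\,r^{-\eta}$ on $S_2$. The last assertions of the theorem follow from this inequality and from the homogeneity of $u_1$. ∎

**Remark 1.** The same singularity occurs for every $N\geqslant4$ and $n\geqslant2$. Replace the fourth membrane by $N-3$ coinciding copies, each with the matrix $A_4/(N-3)$. The reactions between the copies are then positive fractions of $\mu_3$. For $n>2$, take the functions independent of the new variables and complete each matrix by an identity block.

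**4.** It remains to draw the consequence for the penalty method.

**Theorem 4.** *For every $\eta\in\,]0,\eta_0[$ there is a problem (P) with four membranes on the unit disc, with quadratic integrands, bounded loads and the condition (2), for which*

$$u_\lambda\in C\quad\text{implies}\quad c\geqslant k\,\lambda^{-\eta/(4-2\eta)}$$

*for all sufficiently small $\lambda$, with a constant $k>0$. In particular, for every fixed $c$, the approximations $u_\lambda$ are inadmissible for all small $\lambda$.*

**Proof.** Let $u_j,\mu_j,A_j$ be as in Theorem 3. Put

$$b=(r^2-\tfrac14)_+^2,\qquad\tilde u_j=u_j-jb,\qquad g_j=\tfrac{16}9\,b\,u_j-\tfrac9{16}\,j .$$

Then $g\in W^{2,\infty}$ satisfies (2) and has the same trace as $\tilde u$. Let $f_j=0$ in $B_{1/2}$ and $f_j=-L_j\tilde u_j$ outside it. These loads are bounded. The function $\tilde u$ solves (P), with the reactions $\mu_j\mathbf 1_{B_{1/2}}$.

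Suppose that $u_\lambda\in C$. Then in $B_{1/2}$

$$-L_1u_{\lambda,1}=\frac c\lambda(u_{\lambda,2}-u_{\lambda,1}+\lambda)_+\leqslant c .$$

For $s\leqslant1/4$, choose a cut-off function $0\leqslant\xi\leqslant1$ which equals 1 on $B_s$, is supported in $B_{2s}$, and satisfies $\|\nabla\xi\|_{L^2}\leqslant K$. By Theorem 3 and (11),

$$k_1s^{2-\eta}\leqslant\int\mu_1\xi\leqslant c\int\xi+\int A_1\nabla(\tilde u_1-u_{\lambda,1})\cdot\nabla\xi\leqslant4\pi cs^2+K_1\sqrt\lambda ,$$

where $k_1,K_1>0$ do not depend on $s,\lambda,c$. For small $\lambda$ choose $s$ so that $k_1s^{2-\eta}=2K_1\sqrt\lambda$. Then $c\geqslant k_1s^{-\eta}/(8\pi)$, which is the assertion. ∎

**Remark 2.** Theorems 2 and 4 show that, for this class of problems, the constant weight of [9] must be replaced by a power of $1/\lambda$. They do not determine the best power, and Theorems 1 and 3 do not determine the best Hölder exponent.
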